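# Universality of the Arrow–Hurwicz Gradient Method for Non-Concave Problems with One Constraint

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Throughout, $d\ge1$, $n=d+1$, $X$ is a vector with components $X_0,\dots,X_d$, and $Y$ is a single number. Smooth means $C^\infty$. To the problem of maximizing $g(X)$ subject to $f(X)\le 1$, $X\ge0$, where $f\ge 0$, attach the function

$$F(X,Y)=g(X)+Y\{1-[f(X)]^{1+\gamma}\}.\tag{1}$$

Arrow and Hurwicz [1] let $X$ ascend and $Y$ descend along the gradient of $F$. Under non-degeneracy conditions, they proved convergence from positions near a saddle-point. If $g$ is strictly concave and $f$ convex, the convergence is global [2], [3]. The local theorem needs no such assumption, and we ask what restrictions its hypotheses place on the motion away from the saddle-point.

It is shown here that every hyperbolic attractor of an orientation-preserving embedding of the $d$-ball into its interior occurs in a return map of the method, with $d+1$ activities and *one* multiplier, while all the hypotheses of [1] hold. This is so in each of two narrow classes of problems.

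- In the first class, $\gamma>0$, and $g$ and $f$ are sums of increasing functions of one variable. The activities then interact only through a single price.
- In the second, $\gamma\ge0$, $f$ is linear, $g$ is increasing and strictly quasi-concave, and the saddle-point is the only rest point.

If one activity is allowed to supply the commodity, a single additive problem has all these attractors for every $\gamma>0$, spread over an unbounded range of activity levels.

Cycles are known for price-quantity adjustment [4] and for gradient descent-ascent [5], even under a two-sided Polyak–Łojasiewicz condition [6]. Arbitrary motion is also easy to obtain if there are as many multipliers as activities and no saddle-point is required: the function $(X-Y)\cdot v(X)$ reproduces the field $v$ on the diagonal $X=Y$. Likewise, the Sonnenschein–Mantel–Debreu theorem [7] uses one relative price for each dimension of the motion. Universality has been proved for replicator dynamics, over finite horizons and in games whose size depends on the accuracy [8], and has been studied for potential wells [9]. Closest in spirit is [10], where one nonlocal term added to a parabolic gradient system produces complicated dynamics. We know of no earlier universality theorem for the gradient method with a bounded number of multipliers.

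Two ideas in the proof are borrowed. One is the construction of arbitrary maps from long compositions of special ones; see Turaev [11] and Agrachev and Caponigro [12]. The other is the extraction of monomials from ridge functions by differentiation [13].

## 2. Description of the Method and the Problems.

Where all variables are positive, the method is the system

$$\dot X=\nabla g-p\,\nabla f,\qquad \dot Y=f^{1+\gamma}-1,\qquad p=(1+\gamma)Yf^{\gamma}.\tag{1}$$

On the boundary of the orthant, a derivative that would make a variable negative is replaced by zero. None of the motions constructed below reaches the boundary.

Call a problem *regular* for $\gamma$ if $F$ has exactly one saddle-point in $X\ge0$, $Y\ge0$, all its components are positive, $F$ is analytic near it, and $F_{XX}$ is negative definite there. These conditions imply the hypotheses of the theorem of [1].

A problem is *additive* if $g=\sum g_i(X_i)$ and $f=\sum f_i(X_i)$, with $g_i,f_i$ smooth on $[0,\infty)$. It is *increasing additive* if in addition all $g_i,f_i$ vanish at $0$ and have positive derivatives.

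A problem is *quasi-concave* if $f=\sum X_i$ and $g$ is strictly quasi-concave and $C^1$ on the orthant, is smooth away from the origin, and has positive partial derivatives.

Let $B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal T$ be the space of smooth orientation-preserving embeddings of $B$ into its interior, with the $C^\infty$ topology. Given $\gamma$, call $T\in\mathcal T$ *realizable* in a class of problems if there is a $\rho\in(0,1)$ with the following property. For every $r$ and every $\eta>0$, system (1) for some regular problem of the class has a cross-section, parametrized by $[-1,1]\times B$, whose first-return map sends the section into itself and is within $\eta$ in $C^r$ of

$$(y,w)\mapsto(\rho y,\,T(w)).\tag{2}$$

A *hyperbolic attractor* of an embedding $T$ is a nonempty hyperbolic set $\Lambda=\bigcap_{k\ge0}T^k(U)$, where $U$ is compact and $T(U)\subset\operatorname{int}U$. We use the stability theorem for such sets ([14], Chapter 8): for every embedding sufficiently $C^1$-close to $T$, the same $U$ defines a hyperbolic attractor, on which the map is topologically conjugate to $T|\Lambda$.

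The method *exhibits* $\Lambda$ if one of its return maps has a hyperbolic attractor conjugate to $T|\Lambda$. The trajectories through that attractor then attract an open set of initial positions.

## 3. Theorem.

**(a)** *For every $\gamma>0$, the maps realizable in increasing additive problems are dense in $\mathcal T$.*

**(b)** *For every $\gamma\ge0$, the maps realizable in quasi-concave problems whose saddle-point is the only rest point of the method are dense in $\mathcal T$.*

*In either case, every hyperbolic attractor of every $T\in\mathcal T$ is exhibited by the method for some regular problem of the class.*

**(c)** *For each $d$ there is one additive problem, with $f_0'<0$ and $f_1',\dots,f_d'>0$, such that for every $\gamma>0$ the problem is regular and the method exhibits every hyperbolic attractor of every $T\in\mathcal T$.*

## 4. Proof.

Fix $T\in\mathcal T$ and $r\ge1$. For each class we construct a realizable map $T_2$ arbitrarily $C^r$-close to $T$. An oscillation of the price will carry the activity levels back and forth through a narrow window. The forward passage applies a prescribed map, and the backward passage has almost no effect.

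### Two preliminary steps

The maps $t^{-1}[T(tw)-T(0)]+tT(0)$ join $T$ to a linear map of positive determinant, so $T$ is isotopic to the inclusion. By isotopy extension ([15], Chapter 8), $T$ is the restriction to $B$ of the time-one map of a compactly supported time-dependent vector field. Let $B'$ be a closed ball about $0$, of radius $R$, whose interior contains $B$ and this support.

A *family* will mean a map $E_\kappa(w)$, smooth in $(\kappa,w)\in[0,\kappa_0]\times B'$, with $E_0$ the identity. Its *generator* is $\partial E_\kappa/\partial\kappa$ at $\kappa=0$. Let $e_1,\dots,e_d$ be the unit vectors.

**Lemma 1.** *Suppose a collection of families has the following two properties.*

- *The negative of each generator is a generator.*
- *For each $i$, the closed linear span of the generators in $C^r(B')$ contains $k(a\cdot L_iw)e_i$ for all $a$ with sufficiently small positive components. Here $L_i$ is an invertible matrix, and $k$ is smooth near $0$ with $k^{(j)}(0)\neq0$ for all $j\ge0$.*

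*Then $T$ is a $C^r$ limit of finite compositions of maps $E_\kappa$ from the collection, whose partial compositions send $B$ into the interior of $B'$.*

*Proof.* Differentiate repeatedly with respect to $a$, and let $a\to0$. The closed span then contains $e_i$ times every monomial in the components of $L_iw$. It therefore contains all polynomial fields, and so all $C^r$ fields.

Approximate the field that generates $T$ by one that is piecewise constant in time. Approximate each of the constant values by a finite sum $\sum_l t_lV_l$ of generators. By the first property we may take $t_l>0$. If $E^l$ has generator $V_l$, the time-$t$ map of this sum is the $C^r$ limit of
$$(E^1_{t_1t/j}\circ\cdots\circ E^m_{t_mt/j})^j\qquad(j\to\infty).$$
This is the convergence of Euler's method, applied to the equation and its variational equations. The intermediate points stay near the original isotopy, hence inside $B'$. ∎

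The second step will close both constructions. Suppose a return map in variables $(y,w)$ depends on a small parameter $\delta>0$ and extends smoothly to $\delta=0$, where it has the form

$$(y,w)\mapsto(\Phi(y),W(y,w)),\qquad \Phi(y_0)=y_0,\quad \Phi'(y_0)=\rho\in(0,1),\quad W(y_0,\cdot)=T_2\in\mathcal T.\tag{1}$$

Use $(y-y_0)/\mu\in[-1,1]$ as the first coordinate. If first $\mu$ and then $\delta$ are taken small, the return map is as close as desired, in any $C^{r'}$, to (2.2) with $T_2$ in place of $T$. In particular it sends the section into its interior. Both facts survive any sufficiently small further smooth perturbation of the system near the trajectories concerned.

### Additive problems

Let $\gamma>0$ and $b=(1+\gamma)^2/\gamma$. We first work with the system

$$\dot x_i=\theta_i(x_i)-y-z\quad(i=0,\dots,d),\qquad \dot y=bz,\qquad z=\sum_jq_j(x_j),\tag{2}$$

where the $q_j$ are non-decreasing. It will be converted into (2.1) afterwards.

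*The window.* During a short passage $y$ hardly changes. Consider therefore

$$\frac{ds_i}{d\tau}=\Theta_i(s_i)-y-\sum_j\beta_j(s_j),\qquad y\text{ constant},\tag{3}$$

and put $w_i=s_i-s_0$, so that $w_0=0$ and $w=(w_1,\dots,w_d)$. Take $y=0$ for the moment.

A *stage* is a system (3) of the following kind. Each $\beta_j$ is smooth and non-decreasing, equal to $0$ far to the left and to $1/n$ far to the right. For one index $i\ge1$ we have $\Theta_i=2+\kappa\vartheta$, where $\vartheta$ is smooth and compactly supported and $\kappa|\vartheta|\le\frac12$. The other $\Theta_j$ equal $2$.

All velocities in a stage are at least $\frac12$. They are equal when all the $s_j$ are far to the left, and again when all are far to the right. The final value of $w$ is thus a smooth function $E_\kappa$ of its initial value, and $E_0$ is the identity. With $s_0$ as independent variable, only $w_i$ changes, and
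$$\frac{dw_i}{ds_0}=\frac{\kappa\,\vartheta(s_0+w_i)}{2-\sum_j\beta_j(s_0+w_j)}.$$
The generator is therefore
$$e_i\int\frac{\vartheta(t)\,dt}{2-\sum_j\beta_j(t+w_j-w_i)},$$
which changes sign with $\vartheta$.

For small $a_j>0$ we can take $\beta_j(t)=1/(2n)+a_jt$ on $|t|\le2R+1$. As $\vartheta$ tends to a unit mass at $0$, the generator tends in $C^r(B')$ to
$$e_i\Big[\tfrac32-\sum_{j\ne i}a_j(w_j-w_i)\Big]^{-1}.$$
The $d$ linear forms $w_j-w_i$, $j\neq i$, are independent. Lemma 1 gives $N\ge1$ stages whose maps have a composition $T_1$ as close to $T$ as desired.

These stages cannot simply be placed side by side, since each lowers the common velocity from $2$ to $1$. After each stage we insert a *ramp*, on which the $\beta_j$ are constant and the $\Theta_j$ are all one smooth function that rises by $1$. On a ramp the $s_j$ solve the same autonomous scalar equation, so they are time-translates of one another. Their velocity goes from $1$ to $2$, and hence $w$ is exactly doubled.

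System (3) is unchanged if $s$ and $\tau$ are dilated together, or if the same constant is added to all $\Theta_j$ and to $\sum\beta_j$. Dilate the $l$-th stage by $2^{l-1}$, and raise its $\Theta_j$ and its $\sum\beta_j$ by $l-1$. Separate the stages and ramps by intervals on which all the functions are constant. Make these intervals so long that, for initial $w\in B$, all the $s_j$ leave one piece before any enters the next. Finally subtract $N/2$ from each $\Theta_j$ and $N/(2n)$ from each $\beta_j$.

We now have smooth functions, constant outside a bounded interval, with

$$\Theta_j=2\pm N/2,\qquad \sum\beta_j=\pm N/2\qquad\text{near }\pm\infty.\tag{4}$$

For $y=0$, the passage from left to right sends $w\in B$ to $2^NT_1(w)$.

For $y=M$ with $M$ large, all velocities in (3) are negative. On bounded sets of $w$, the field $dw/ds_0$ is $O(1/M)$ together with its derivatives, and it vanishes for large $|s_0|$. The map $E^-$ of the passage from right to left therefore tends to the identity as $M\to\infty$. Fix $M>2$ so that $T_2=E^-\circ T_1$ lies in $\mathcal T$ and is close to $T$.

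*The turns.* The two passages must be joined, and the factor $2^N$ removed.

**Lemma 2.** *Let $b_0>0$, $m>0$ and $y_1<a<y_2$. There is a smooth function $\alpha$, equal to $a$ near $0$, such that the solution of*
$$\dot x=\alpha(x)-y,\qquad \dot y=b_0$$
*from $(0,y_1)$ first returns to $x=0$ at $(0,y_2)$, and $\exp\int\alpha'(x)\,dt=m$ along this arc. The induced map of the line $x=0$ has derivative $-m(a-y_1)/(y_2-a)$ at $y_1$.*

*Proof.* Put $\Delta_0=y_2-y_1$. Choose a smooth function $\lambda:[0,\Delta_0]\to(0,1)$ equal to $\frac12$ near $0$ and to $\frac12+C/\Delta^2$ near $\Delta_0$, where $C$ is fixed by $\lambda(\Delta_0)=(a-y_1)/\Delta_0$. Define
$$y^-(\Delta)=y_1+\int_\Delta^{\Delta_0}(1-\lambda(t))\,dt,\qquad x(\Delta)=\frac1{b_0}\int_\Delta^{\Delta_0}\lambda(t)(1-\lambda(t))\,t\,dt,$$
$$\alpha(x(\Delta))=y^-(\Delta)+\Delta\lambda(\Delta).$$
Then $d\alpha/d\Delta=2\lambda-1+\Delta\lambda'$ vanishes near both ends. Hence $\alpha$ is a smooth function of $x$, equals $a$ near $x=0$, and extends by constants to the whole line.

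On the arc $(x(\Delta),y^-(\Delta))$ we have $b_0\,dx/dy=\lambda\Delta=\alpha-y$. On the arc $(x(\Delta),y^-(\Delta)+\Delta)$ we have $b_0\,dx/dy=-(1-\lambda)\Delta=\alpha-y$. The two arcs meet at $\Delta=0$ and form the required trajectory. Along it,
$$\int\alpha'\,dt=-\int_0^{\Delta_0}\frac{2\lambda-1+\Delta\lambda'}{\lambda(1-\lambda)\Delta}\,d\Delta=\log\frac{y_2-a}{a-y_1}+\int_0^{\Delta_0}\Big(\frac1\lambda-\frac1{1-\lambda}\Big)\frac{d\Delta}{\Delta}.$$
By moving $\lambda$ continuously toward $0$ or toward $1$ on a middle interval, we give the last integral any real value. The final assertion is Liouville's formula, since the divergence of the system is $\alpha'$. ∎

Take $b_0=bN/2$. For $x\ge0$, define $\alpha$ by Lemma 2 with $(y_1,a,y_2)=(0,2,M)$ and $m=2^{-N}$. For $x\le0$, put $\alpha(x)=-\tilde\alpha(-x)$, where $\tilde\alpha$ is given by Lemma 2 with $(y_1,a,y_2)=(-M,-2,0)$ and $m=1$. Then $\alpha$ is smooth and equals $2$ near $0$. In (2) set
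$$\theta_i(x)=\Theta_i(x/\delta)+\alpha(x)-2,\qquad q_i(x)=\beta_i(x/\delta).$$

Write $s_i=x_i/\delta$ and $w_i=s_i-s_0$. The cross-section is given by $s_0=-S$, $w\in B$, and $y$ near $0$, where $S$ is a large constant. A circuit consists of two passages with $|s_0|\le S$ and two turns with $|s_0|\ge S$.

During a passage, for small $\delta$,
$$\frac{dw_i}{ds_0}=\frac{\Theta_i(s_0+w_i)-\Theta_0(s_0)}{\Theta_0(s_0)-y-z},\qquad \frac{dy}{ds_0}=\frac{\delta bz}{\Theta_0(s_0)-y-z},$$
where $z=\sum\beta_j(s_0+w_j)$. The denominator does not vanish for $y$ near $0$ or $M$. During a turn, by (4),
$$\dot x_0=\alpha(x_0)-y,\qquad\dot y=\pm b_0,\qquad\dot w_i=w_i\int_0^1\alpha'(x_0+t\delta w_i)\,dt.$$
These last equations keep $w$ within a bound independent of $S$ and of small $\delta$. We fix $S$ so large that, with this bound, $|s_0|\ge S$ puts all the $s_j$ in the same one of the two regions described by (4). This justifies the equations for the turns.

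Both sets of equations are smooth at $\delta=0$, and all crossings of $x_0=\pm S\delta$ are transversal. The return map therefore extends smoothly to $\delta=0$. At $\delta=0$ the passages leave $y$ fixed, and the turns change $y$ independently of $w$. From $y=0$, the four parts of the circuit give
$$(0,w)\mapsto(0,2^NT_1w)\mapsto(M,T_1w)\mapsto(M,T_2w)\mapsto(0,T_2w).$$
By Lemma 2,
$$\Phi'(0)=\Big(-2^{-N}\frac{2}{M-2}\Big)\Big(-\frac{M-2}{2}\Big)=2^{-N}.$$
Thus (1) holds. Fix $\mu$ and $\delta$ as described after (1). Then add a very small positive multiple of $x$ to each $q_i(x)$, so that $q_i'>0$.

*Conversion into (2.1).* Let $J$ be a compact interval whose interior contains all values of the $x_i$ on the circuits. Choose $c_i>0$ with $\sum c_i=1$, and a small $h>0$. For $x_i\in J$, define a positive variable $X_i$ and functions of it by

$$\frac{dX_i}{dx_i}=h\sqrt{q_i'(x_i)/\gamma},\qquad f_i(X_i)=c_i+hq_i(x_i)/\gamma,\qquad g_i'(X_i)=[1+h\theta_i(x_i)]f_i'(X_i).\tag{5}$$

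Then $dX_i/dx_i=hf_i'$. With $(1+\gamma)Y=1+hy$, system (2.1) becomes

$$\dot x_i=\theta_i(x_i)-\frac{(1+hy)(1+hz/\gamma)^\gamma-1}{h},\qquad \dot y=(1+\gamma)\frac{(1+hz/\gamma)^{1+\gamma}-1}{h}.\tag{6}$$

This is smooth at $h=0$, where it equals (2). For small $h$ the return map is therefore as required.

It remains to extend the functions so that the problem is regular. The following condition suffices.

(7) *Each $g_i-2f_i$ has a unique global maximum, at a point $\bar X_i>0$ where its second derivative is negative. The functions $g_i,f_i$ are analytic near $\bar X_i$, with $f_i'(\bar X_i)\ne0$ and $\sum f_i(\bar X_i)=1$.*

Indeed, put $\bar Y=2/(1+\gamma)$. Convexity of $t^{1+\gamma}$ gives $F(X,\bar Y)\le2+\sum(g_i-2f_i)$, with equality at $\bar X$. Thus $\bar X$ is the unique maximizer of $F(\cdot,\bar Y)$, while $F(\bar X,Y)$ is constant in $Y$. The matrix $F_{XX}$ at $(\bar X,\bar Y)$ is a negative diagonal matrix minus $2\gamma\nabla f\,\nabla f^{\mathsf T}$. If $(X^*,Y^*)$ is any saddle-point, so is $(X^*,\bar Y)$. Hence $X^*=\bar X$, and $F_X=0$ then gives $Y^*=\bar Y$. So (7) implies regularity for every $\gamma$.

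To arrange (7), choose $\bar c_i>0$ with $\sum\bar c_i=1$ and $\bar c_i\ne c_i$ for all $i$. For small $h$, the interval $I_i$ of values of $f_i$ in (5) does not contain $\bar c_i$. Extend $f_i$ to an increasing diffeomorphism of $[0,\infty)$ that is affine near $f_i^{-1}(\bar c_i)$, and write $g_i=G_i\circ f_i$ with $G_i(0)=0$.

Only $G_i'$ on $I_i$ has been prescribed, and there it lies in $(0,2)$. Extend it as a smooth positive function that crosses $2$ at $\bar c_i$, is affine with negative slope near that point, and stays below $2$ to its right. If $\bar c_i$ is to the left of $I_i$, keep $G_i'>2$ on $[0,\bar c_i)$. Otherwise, make $G_i'$ sufficiently large between $I_i$ and $\bar c_i$. In both cases $G_i(t)-2t$ has its unique maximum at $\bar c_i$. This proves (a).

### Quasi-concave problems

Let $\gamma\ge0$. We first work with the system

$$\dot x=G_x-y,\qquad\dot u=G_u,\qquad\dot y=x,\tag{8}$$

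where $G$ is a function of $x\in\mathbb R$ and $u\in\mathbb R^d$.

*The oscillation.* For $|x|\le2$ put
$$A(x)=-\nu x^2(27-39x^2+16x^4),\qquad\nu>0.$$
This is negative for $x\ne0$, since $39^2<4\cdot27\cdot16$. Extend it smoothly so that it remains negative, is constant for $x\ge3$, and has slope $1$ for $x\le-3$.

In the planar system $\dot x=A'(x)-y$, $\dot y=x$, the derivative of $(x^2+y^2)/2$ is $xA'(x)$. Its mean over the circle of radius $a$ is
$$-30\nu a^2\big(a^2-\tfrac34\big)\big(a^2-\tfrac65\big).$$
This has a simple zero, with negative derivative, at $a=\sqrt{6/5}$. By the averaging theorem ([16], Section 4.1), for small $\nu$ there is a cycle near that circle with multiplier $\rho\in(0,1)$. Fix such a $\nu$. The cycle crosses $x=1$ twice, with velocities $\dot x=c_+>0$ and $\dot x=-c_-<0$.

*The window.* Let $\varphi:\mathbb R\to\mathbb R^d$ and $\omega:\mathbb R\to\mathbb R$ be smooth and compactly supported. Consider

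$$\frac{dw}{ds}=\frac{\varphi(s)}{1+\omega(s)+\varphi'(s)\cdot w},\tag{9}$$

where the denominator is assumed positive for $w\in B'$. Replace $\varphi,\omega$ by $\sqrt\kappa\,\varphi(s/\sqrt\kappa)$ and $\omega(s/\sqrt\kappa)$. In the variable $s/\sqrt\kappa$, the effect is to multiply the right side of (9) by $\kappa$. The maps of passage from left to right therefore form a family, with generator
$$\int\frac{\varphi(s)\,ds}{1+\omega(s)+\varphi'(s)\cdot w}.$$
The pair $-\varphi(-s),\ \omega(-s)$ gives the negative of this generator.

For small $a\in\mathbb R^d$, choose $\varphi$ with $\varphi(0)=e_i$, $\varphi'(0)=a$, and $|\varphi'|<1/(2R)$ everywhere. Differentiate the generator with respect to $\omega$ at $\omega=0$, in a direction that tends to a unit mass at $0$. This shows that the closed span of the generators contains $e_i(1+a\cdot w)^{-2}$. Apply Lemma 1, and place the resulting pairs on consecutive disjoint intervals. We obtain a single pair $\varphi,\omega$ whose passage map $T_1$ is close to $T$.

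Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on the supports of $\varphi$ and $\omega$. For $0<c<c_+$ put $\tilde\varphi=c\varphi$ and $\tilde\omega=c\omega-(c_+-c)\chi$, and consider

$$\frac{dw}{ds}=\frac{\tilde\varphi(s)}{v_0+\tilde\omega(s)+\tilde\varphi'(s)\cdot w}.\tag{10}$$

For $v_0=c_+$ the denominator is positive and the equation coincides with (9). For $v_0=-c_-$ the denominator is at most $-c_-+O(c)$, so the map $E^-$ of passage from right to left tends to the identity as $c\to0$. Fix $c$ so that $T_2=E^-\circ T_1$ lies in $\mathcal T$ and is close to $T$.

Put $\psi(s)=\int_{-\infty}^s\tilde\omega$. Choose a smooth convex function $C\ge0$ with bounded gradient that satisfies $C(w)\ge|w|\max|\tilde\varphi|-\text{const}$. Require it to vanish on a ball about $0$ whose interior contains all values of $w$ in the two passages. Let $P(u)=\sum_i\pi(u_i)$, where
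$$\pi(0)=\pi'(0)=0,\qquad\pi''(t)=(1+t^2)^{-1/2}\,[\log(2+t^2)]^{-2}.$$
Then $P$ is analytic and strictly convex, and has bounded gradient. Define

$$G(x,u)=A(x)+\delta\,[\tilde\varphi(s)\cdot w+\psi(s)-C(w)]-\varepsilon P(u),\qquad s=\frac{x-1}{\delta},\quad w=\frac u\delta.\tag{11}$$

Take first $\varepsilon=0$, and let $(-S,S)$ contain the support of $\chi$. In the range of $w$ concerned, $C$ vanishes. For $|s|\ge S$, therefore, $w$ is constant and $(x,y)$ follows the planar system. For $|s|\le S$, $w$ satisfies (10) with $v_0=A'(1+\delta s)-y$, and $dy/ds$ equals $\delta(1+\delta s)$ divided by the same denominator.

The return map to $s=-S$, near the forward crossing of the cycle, thus extends smoothly to $\delta=0$ and satisfies (1). Fix $\mu$ and $\delta$, and then a sufficiently small $\varepsilon>0$.

The bracket in (11) is bounded above, and is non-positive for $x\le\frac12$ when $\delta$ is small. On $x\ge\frac12$, $A$ is bounded above by a negative constant. Having taken $\delta$ small enough, we conclude that $G<0$ except at the origin. Near the origin $G=A-\varepsilon P$, which is analytic with negative definite Hessian.

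*Conversion into (2.1).* Let $\bar X=(1/n,\dots,1/n)$ and $e=(1,\dots,1)/\sqrt n$, and identify $e^\perp$ isometrically with $\mathbb R^d$. Put $Q=\sum X_i$ and $\Omega=(1+\gamma)\sqrt n$, and set
$$X=\bar X+h(xe+u),\qquad Y=L+hy,\qquad g=LQ^{1+\gamma}+h^2\Omega\,G(x,u).$$
Then $Q=1+h\sqrt n\,x$ and
$$F=L+h^2\Omega\,G-hy(Q^{1+\gamma}-1).$$
The properties of $G$ show that $(\bar X,L)$ is a saddle-point and that the problem is regular. Uniqueness follows as it did after (7). System (2.1) becomes
$$\dot x=\Omega(G_x-yQ^\gamma),\qquad\dot u=\Omega G_u,\qquad\dot y=(Q^{1+\gamma}-1)/h.$$
As $h\to0$ this tends smoothly to (8), with velocities multiplied by $\Omega$. Fix a small $h$. The system does not involve $L$, which we are free to take large. In particular $X$ and $Y$ are positive on all circuits.

*Quasi-concavity.* Write $v=hu$ and $g=LQ^{1+\gamma}+H(Q,v)$. On the orthant $|v|\le Q$. Let $K$ denote constants independent of $L$. Since $h$ is small, (11) gives the following on the orthant.

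- $H_Q$ is bounded, is a positive constant for $Q\le\frac12$, and vanishes for $Q\ge\frac32$.
- $H_{QQ}$ and $H_{Qv}$ are bounded, and vanish unless $\frac12\le Q\le\frac32$.
- $|H_v|\le K\min(1,Q)$.
- $H_{vv}\le-\sigma(Q)I$, where $\sigma(Q)=\varepsilon\Omega\,\pi''(Q/h)$.

For large $L$ we thus have $g_Q\ge(1+LQ^\gamma)/K$, and $|H_v|/g_Q\to0$ uniformly as $L\to\infty$. In particular all $\partial g/\partial X_i$ are positive.

A nonzero vector tangent to a level surface of $g$ can be scaled so that its $v$-component $a$ has unit length. Its $Q$-component is then $t=-H_v\cdot a/g_Q$. The second derivative of $g$ in this direction is at most
$$-\sigma(Q)+\big(2|H_{Qv}||t|+|H_{QQ}|t^2\big)+\gamma(1+\gamma)LQ^{\gamma-1}t^2.$$
The middle term vanishes outside $[\frac12,\frac32]$ and tends uniformly to $0$. The last term vanishes if $\gamma=0$. If $\gamma>0$, it is at most $KQ/(1+LQ^\gamma)$ for $Q\le1$, and at most $KQ^{-1-\gamma}/L$ for $Q\ge1$. Both bounds are $o(\sigma(Q))$, uniformly, as $L\to\infty$.

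For large $L$, therefore, every critical point of $g$ interior to a segment in the orthant is a strict local maximum along the segment. So $g$ never attains its minimum over a segment at an interior point; that is, $g$ is strictly quasi-concave.

At a rest point, $\partial g/\partial X_i\le p$ for all $i$, with equality if $X_i>0$. Hence $p>0$, $Y>0$ and $Q=1$. The point $X$ then satisfies the first-order conditions for a maximum of $g$ on the simplex $Q=1$. By (11), $g$ is strictly concave there, with maximum at $\bar X$. Thus $X=\bar X$ and $Y=L$. This proves (b).

### Attractors, and part (c)

Let $\Lambda$ be a hyperbolic attractor of $T$. By the stability theorem, a realizable $T_2$ close to $T$ has a conjugate attractor $\Lambda_2$. The set $\{0\}\times\Lambda_2$ is a hyperbolic attractor of $(y,w)\mapsto(\rho y,T_2w)$. A second application of the theorem shows that sufficiently close return maps have a conjugate attractor. This proves the assertion following (a) and (b).

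There are only countably many conjugacy classes of these attractors. For $U$ can be taken from a countable collection of sets, $\mathcal T$ is separable and metrizable, and for fixed $U$ the conjugacy class is locally constant in $T$.

Fix a class and an exponent $\gamma_0>0$. Construct a system (2), with $q_i'>0$, whose return map has an attractor of that class. Define the functions (5) using $\gamma_0$, but run the method with exponent $\gamma$. The equations are then (6), with $hz/\gamma$ replaced by $hz/\gamma_0$, and they are jointly smooth in $(h,\gamma)$ near $(0,\gamma_0)$.

The attractor is therefore exhibited for all $\gamma$ in some open interval about $\gamma_0$ and all sufficiently small $h$, the interval being independent of $h$. The equations do not depend on the $c_i$ or on the location of the intervals of $X_i$. They are also unchanged if the negative square root is used in (5) for $i=0$, which makes $f_0$ decreasing. We make that choice.

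For each class, countably many of these intervals of exponents cover $(0,\infty)$. Number all the constructions so selected, for all classes, by $k=1,2,\dots$. For $k\ge0$ put
$$c_i^{(k)}=\frac{1-2^{-k-1}}{2d}\quad(i\ge1),\qquad c_0^{(k)}=\frac{1+2^{-k-1}}2.$$
In construction $k$ use the constants $c_i^{(k)}$, and take $h$ so small that:

- the interval of $X_i$ can be placed in $[k+1,k+\frac32]$;
- $f_i$ differs from $c_i^{(k)}$ there by less than $2^{-k-5}/d$;
- $0<1+h\theta_i<2$ there.

For each $i$ the ranges of $f_i$ are then disjoint and ordered. Interpolate smooth non-negative functions $f_i$ on $[0,\infty)$, affine near $1$, with $f_i(1)=c_i^{(0)}$, $f_0'<0$, and $f_i'>0$ for $i\ge1$.

Write $g_i'=m_if_i'$. Extend each $m_i$ from the prescribed intervals to a smooth positive function that is affine with nonzero slope near $1$, with $m_i(1)=2$. For $i\ge1$, take $m_i>2$ to the left of $1$ and $m_i<2$ to the right.

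For $i=0$, take $m_0<2$ on $[0,1)$ and $m_0>2$ on $(1,\frac32]$. Make $m_0$ so large on the latter interval that $g_0-2f_0$ falls by more than $2$ there. Afterwards $g_0-2f_0$ can rise by at most $2f_0(\frac32)<2$, because $m_0>0$.

Condition (7) now holds with $\bar X_i=1$, so the problem is regular for every $\gamma$. For each $\gamma>0$ and each conjugacy class, one of the constructions exhibits that class. This completes the proof.

## 5. A Remark on the Scope of the Theorem.

One constraint is the least possible number. With no multiplier, $g$ increases along every non-stationary motion, so no such motion is recurrent. With one multiplier, the theorem gives any finite number of attracting cycles for two activities, and the chaotic attractor of Plykin for three. These attractors persist under $C^2$-small changes of $g$ and $f$.

The return maps in (a) do not depend on the particular form of the power. The ordinary augmented Lagrangian, with $p=Y+c(f-1)$ and $\dot Y=f-1$ for some $c>0$, leads exactly to (4.2) with $b=1/c$. It suffices to put $c$ for $\gamma$ in (4.5), and $Y=1+hy$.

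Several things are not asserted. The additive problems may have rest points other than the saddle-point, and the additive case with $\gamma=0$ is not treated. The functions constructed are analytic near the saddle-point but in general only smooth elsewhere, and no bound is given for their derivatives. Since the attractors in (c) occupy an unbounded range of activity levels, (c) does not exclude a convergence theorem in which $\gamma$ is chosen after a bounded set of initial positions has been specified.

## 6. Economic Interpretation.

In the additive case there are $n$ plants and one scarce commodity. Plant $i$ uses $f_i(X_i)$ of the commodity and produces the value $g_i(X_i)$. In (c), plant $0$ instead supplies the commodity at a cost. Each manager expands at the rate $g_i'-pf_i'$, for which only the plant's own technology and the price are needed. The price authority observes only total excess demand. By (4.7), the optimum is even a competitive equilibrium: at the price $2$ each plant attains its greatest possible profit, and the market clears.

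Although so little information is exchanged, the motion can be as complicated as any hyperbolic attractor of a map in $\mathcal T$. The factor $f^\gamma$ makes the price respond at once to demand. The time a plant takes to cross a given range of activity therefore depends, non-linearly, on where the other plants are. A small change in its marginal product over that range converts this time into a change of its position relative to the others. By Lemma 1, such changes suffice to approximate any map in $\mathcal T$. The construction thus uses the same modification that secures local stability in [1].

In the quasi-concave case, a consumer with increasing, strictly convex preferences divides a fixed budget. There is no competing local optimum and no second rest point. Moreover, on any compact convex part of the open orthant, $-e^{-Kg}$ is strictly concave for large $K$, because its Hessian is a positive multiple of $g_{XX}-K\nabla g\,\nabla g^{\mathsf T}$. On such a set the same preferences have a strictly concave utility index. The global convergence theorem of [2] therefore depends on the index used to represent the preferences, and cannot be extended from concave to quasi-concave utility.
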